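\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Probability That All Effect Measures Agree\\ for a Uniformly Sampled Categorical Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which of two strata responds more strongly to a treatment can depend on the effect measure. For a binary outcome, Shannin and Brumback showed that agreement of two relative risks forces agreement of six common measures, and they found its probability under uniform sampling. We find the probability of agreement for an outcome with any number $n$ of categories and for all effect measures at once. Here an effect measure is any measure of effect size that nondifferential misclassification cannot increase. When the control and treatment distributions of two strata are independent and uniform on the simplex, we give an explicit finite sum for the probability $A_n$ that all effect measures agree. Equivalently, $A_n$ is the probability that two uniformly random two-state experiments are comparable in Blackwell's order. The sequence begins $A_2=2/3$, $A_3=31/60$, $A_4=382/875$, and we prove that $\sqrt n\,A_n\to 3\sqrt{6\pi}/16$. In the same model the two relative risks agree with probability $n/(2n-1)$. Their agreement is therefore decisive for two categories, but is almost always contradicted by another measure when categories are numerous.
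\end{abstract}

\noindent\textbf{Keywords:} Effect-Measure Modification, Relative Risks, Categorical Outcomes, Blackwell Order, ROC Curves

\section{Introduction}

A report that a treatment has a larger effect in one subpopulation than in another may be reversed by a change of effect measure \cite{BB,DV,Kenah}. Researchers would like to know how often this can happen and what they must check to rule it out. Shannin and Brumback \cite{SB} answered both questions for a binary outcome and six measures: the two relative risks (RR, RR*), the two cumulative hazard ratios (HR, HR*), the risk difference (RD), and the odds ratio (OR). All six agree whenever RR and RR* do. For four independent uniform risks, this has probability $5/6$. Given that the effect has the same sign in both strata, so that only its size is in question, the probability is $2/3$.

Many outcomes have more than two categories. Patients may die, survive with disability, or recover. Deaths have competing causes, and composite endpoints combine several events. The choice of effect measure is then much wider. We allow every measure of effect size that cannot be increased by misclassifying the outcome in the same way in both treatment groups. This class contains extensions of the six measures above, as well as every $f$-divergence.

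Our main result is an exact formula for the probability $A_n$ that all of these measures agree, when the outcome has $n$ categories and the four outcome distributions are independent and uniform. The formula comes from an algebraic generating function, and it also covers strata with different numbers of categories. From it we obtain
\[
A_2=\frac23,\qquad A_3=\frac{31}{60},\qquad A_4=\frac{382}{875},\qquad
A_n\sim\frac{3\sqrt{6\pi}}{16\sqrt n}\approx\frac{0.814}{\sqrt n}.
\]
Under the same sampling, the two relative risks agree with probability $n/(2n-1)$, which stays above $1/2$. We can thus say exactly how often the check recommended in \cite{SB} fails beyond binary outcomes.

By a theorem of Blackwell \cite{Blackwell}, agreement of all effect measures means that the two strata are comparable in a certain partial order. The probability of comparability is known exactly for some simpler orders. Two uniform distributions on $n$ ordered categories are stochastically ordered with probability $2/n$ \cite{Fried,CCGO}. Majorization is closer to our problem, since it is Blackwell's order with both control distributions fixed at $(1/n,\dots,1/n)$. There, Cunden et al.\ \cite{CFFG} proved that the probability tends to zero, and Jain, Kwan and Michelen \cite{JKM} proved the bound $O((n/\log n)^{-1/16})$. As in \cite{SB}, our control distributions are random, so the two problems are distinct. For ours, we know of no earlier exact value with $n\ge3$ and no earlier rate of decay.

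Section \ref{sec:measures} defines effect measures for categorical outcomes and gives an example. Section \ref{sec:RR} finds the probability that the two relative risks agree. Section \ref{sec:results} states the exact formula and its asymptotics. Section \ref{sec:proof} proves the formula, using an equation derived in Appendix A. Section \ref{sec:discussion} discusses the methods and their use, and Appendix B proves the asymptotics.

\section{Effect Measures for Categorical Outcomes}
\label{sec:measures}

\subsection{Definition and Examples}

A \emph{stratum} with $n$ categories is a pair $P=(p,q)$ of probability vectors of length $n$ with positive entries. The risk of category $i$ is $p_i$ under control and $q_i$ under treatment. We call $(p_i,q_i)$ a \emph{category vector}.

We say that $P=(p,q)$ \emph{dominates} $Q$, and write $P\succeq Q$, if $Q=(pK,qK)$ for some row-stochastic matrix $K$, not necessarily square. In epidemiologic terms, $Q$ can be produced from $P$ by nondifferential misclassification of the outcome. Such misclassification is classically understood to weaken an association \cite{Bross}, and we take this as our definition. An \emph{effect measure} is a real-valued function EM of strata such that $\mathrm{EM}(P)\ge\mathrm{EM}(Q)$ whenever $P\succeq Q$. Two effect measures \emph{disagree} if one is strictly larger for $P$ and the other is strictly larger for $Q$. A set of effect measures \emph{agrees} if no two of its members disagree.

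Relabelling the categories leaves every effect measure unchanged. These measures therefore record the size of an effect and carry no sign.

Each of the six measures in \cite{SB} extends to an effect measure. Evaluate it on the risks $(p(A),q(A))$ of each nonempty proper set $A$ of categories, and take the largest value (or the null value if $n=1$). For example,
\[
\RR=\max_i\frac{q_i}{p_i},\qquad \RR^*=\max_i\frac{p_i}{q_i},\qquad \mathrm{RD}=\sum_i(q_i-p_i)_+ .
\]
To see that these six are effect measures, let $c$ be at least the null value. The binary RR, RR*, HR, HR*, RD, or OR of risks $(s,t)$ is at most $c$ exactly when $t$ is at most, respectively,
\[
cs,\qquad 1-\frac{1-s}{c},\qquad 1-(1-s)^c,\qquad s^{1/c},\qquad s+c,\qquad \frac{cs}{1-s+cs}.
\]
Each function is concave and at least $s$ on $[0,1]$. After misclassification, every pair of risks is a convex combination of the original pairs, $(0,0)$, and $(1,1)$. Hence the bound $c$ is preserved.

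\subsection{Agreement and Dominance}

For $0\le u\le1$, define
\begin{equation}\label{eq:V}
V_u(P)=\sum_i\big(uq_i-(1-u)p_i\big)_+=\sum_i w_i\,(u-u_i)_+,
\qquad w_i=p_i+q_i,\quad u_i=\frac{p_i}{w_i}.
\end{equation}
We use Blackwell's theorem for two-state experiments in the following form \cite{Blackwell,Torgersen}:
\begin{equation}\label{eq:Blackwell}
P\succeq Q\quad\Longleftrightarrow\quad V_u(P)\ge V_u(Q)\ \text{ for all }u\in[0,1].
\end{equation}
In particular, each $V_u$ is an effect measure. If neither stratum dominates the other, two of the $V_u$ disagree. Hence \emph{all effect measures agree if and only if one stratum dominates the other}.

There is also a graphical form. Placing the category vectors end to end in order of decreasing slope gives a concave ROC curve from $(0,0)$ to $(1,1)$. Then $P\succeq Q$ means that the curve of $P$ is nowhere below that of $Q$.

\subsection{An Example with Three Categories}

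In the hypothetical trial of Table \ref{tab:example}, treatment makes death and disability less likely in both strata. Both relative risks find a larger effect in $P$, yet the risk difference finds a larger effect in $Q$. The theorem of \cite{SB} therefore does not carry over to three categories.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Stratum & Control risks & Treatment risks & RR & RR* & RD\\
\midrule
$P$ & $(0.10,\,0.70,\,0.20)$ & $(0.02,\,0.58,\,0.40)$ & 2.00 & 5.00 & 0.20\\
$Q$ & $(0.30,\,0.30,\,0.40)$ & $(0.10,\,0.20,\,0.70)$ & 1.75 & 3.00 & 0.30\\
\bottomrule
\end{tabular}
\caption{Risks of death, disability, and recovery. The two relative risks agree with each other and disagree with the risk difference.}
\label{tab:example}
\end{table}

\section{The Two Relative Risks}
\label{sec:RR}

We call a random stratum \emph{uniform} if $p$ and $q$ are independent and uniformly distributed on the simplex. With two categories, two independent uniform strata give the sampling model of \cite{SB}.

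\begin{proposition}\label{prop:RR}
For two independent uniform strata with $n\ge2$ categories, $\RR$ and $\RR^*$ agree with probability $n/(2n-1)$.
\end{proposition}

\begin{proof}
Let $r,s>1$. A stratum has $\RR<r$ and $\RR^*<s$ exactly when its category vectors lie inside the cone spanned by
\[
\frac{r-1}{rs-1}\,(s,1)\qquad\text{and}\qquad\frac{s-1}{rs-1}\,(1,r).
\]
The linear map sending the standard basis to these two vectors fixes $(1,1)$. Applied to each category vector, it carries the set of all strata onto the event in question. Its determinant is $(r-1)(s-1)/(rs-1)$, and there are $n-1$ free category vectors. In terms of $\xi=1/(\RR-1)$ and $\xi^*=1/(\RR^*-1)$, this gives
\[
\Pr(\xi>a,\ \xi^*>b)=(1+a+b)^{-(n-1)},\qquad a,b>0.
\]
This is a bivariate Pareto law, whose concordance probability is classical \cite{Oakes}. Directly, its density is $n(n-1)(1+a+b)^{-(n+1)}$, so the probability of agreement is
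\[
2n(n-1)\int_0^\infty\!\!\int_0^\infty(1+a+b)^{-2n}\,da\,db=\frac{n}{2n-1}.\qedhere
\]
\end{proof}

\section{The Probability That All Effect Measures Agree}
\label{sec:results}

\subsection{Results}

Let $P$ and $Q$ be independent uniform strata with $n$ and $m$ categories respectively, and let $a(m,n)=\Pr(P\succeq Q)$. Mutual dominance has probability zero when $n\ge2$, since it forces equal values of RR. The probability that all effect measures agree for an outcome with $n\ge 2$ categories is thus
\[
A_n=2a(n,n).
\]
For $i\ge1$ and $j\ge0$, define
\[
b(i,j)=\frac{\Gamma(i+j-\frac12)}{\Gamma(j+\frac12)\,i!\,(2j+1)}\binom{2i+2j-1}{2j},
\qquad B(x,y)=\sum_{i\ge1,\,j\ge0}b(i,j)\,x^iy^j .
\]
Define also the weights
\[
W(m,n)=\frac1{m+n}\binom{m+n}{m}\binom{m+n-2}{m-1}^2 .
\]

\begin{theorem}\label{thm:exact}
For independent uniform strata with $m\ge1$ and $n\ge2$ categories, $W(m,n)\,a(m,n)$ is the coefficient of $x^my^{n-1}$ in $B-B^2/4$. That is,
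\begin{equation}\label{eq:main}
a(m,n)=\frac1{W(m,n)}\left(b(m,n-1)-\frac14\sum_{i=1}^{m-1}\sum_{j=0}^{n-1}b(i,j)\,b(m-i,\,n-1-j)\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:asymptotic}
For independent uniform strata, suppose that $m,n\to\infty$ with $n/(m+n)\to\theta\in(0,1)$, and let $\eta=1-\theta$. Then
\[
\frac{a(m,n)}{\sqrt{1/m+1/n}}\longrightarrow
\frac{\sqrt\pi}{8}\Big(2(1-\theta\eta)^{3/2}+(\theta-\eta)(2+\theta\eta)\Big).
\]
In particular, $\sqrt n\,A_n\to3\sqrt{6\pi}/16$.
\end{theorem}

Table \ref{tab:values} lists the first values, all computed from \eqref{eq:main} and Proposition \ref{prop:RR}.

\begin{table}[ht]
\centering
\begin{tabular}{crrccc}
\toprule
$n$ & $W(n,n)\,a(n,n)$ & $W(n,n)$ & All agree & RR, RR* agree & Ratio\\
\midrule
2 & 2 & 6 & 0.667 & 0.667 & 1\\
3 & 31 & 120 & 0.517 & 0.600 & 0.861\\
4 & 764 & 3500 & 0.437 & 0.571 & 0.764\\
5 & 23763 & 123480 & 0.385 & 0.556 & 0.693\\
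6 & 850908 & 4889808 & 0.348 & 0.545 & 0.638\\
7 & 33493478 & 209297088 & 0.320 & 0.538 & 0.594\\
\bottomrule
\end{tabular}
\caption{Probabilities of agreement for two independent uniform strata. The last column is the probability that all effect measures agree, given that the two relative risks agree.}
\label{tab:values}
\end{table}

\subsection{Analysis}

The first row of Table \ref{tab:values} recovers the probability in \cite{SB}. Half of the time the two binary effects have opposite signs, and the six signed measures agree automatically. In the other half they agree with probability $A_2$. The total is $\frac12+\frac12\cdot\frac23=\frac56$.

With four categories, disagreement is already more likely than agreement. With seven, about $41\%$ of the comparisons on which both relative risks agree are reversed by some other effect measure. By Theorem \ref{thm:asymptotic} and Proposition \ref{prop:RR}, this proportion tends to one.

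Risks in real trials are neither independent nor uniform. The values $a(m,n)$ do remain exact after each of the following changes to the model, where $\varepsilon\in(0,1)$ is common to the two strata.
\begin{itemize}
\item \emph{Effects in a common direction.} Condition on $q_i/p_i$ increasing with $i$ in both strata. This changes nothing because the categories are exchangeable and dominance ignores their labels.
\item \emph{Small effects.} Replace $q$ by $(1-\varepsilon)p+\varepsilon q$, so that treatment risks stay close to control risks. The category vectors of both strata have the same sum, and $t_+=t+(-t)_+$. Hence \eqref{eq:Blackwell} is equivalent to the corresponding inequality for $\sum_i(cp_i+dq_i)_+$ for all real $c,d$. That condition is unchanged by an invertible linear map of the category vectors.
\item \emph{Rare events.} Replace $p$ by $(1-\varepsilon,\varepsilon p)$ and $q$ by $(1-\varepsilon,\varepsilon q)$, where the new first category is the absence of any event. This multiplies $V_u(P)-V_u(Q)$ by $\varepsilon$.
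\end{itemize}

\section{Proof of Theorem \ref{thm:exact}}
\label{sec:proof}

By \eqref{eq:Blackwell}, dominance says that the piecewise linear function $V_u(P)-V_u(Q)$ is nonnegative. We introduce a generating function for nonnegative piecewise linear functions that also records their two end slopes. This function satisfies a closed equation, which we solve.

\subsection{Dominance is counted by nonnegative piecewise linear functions.}

A \emph{down-kink} or \emph{up-kink} of size $w>0$ is a point where a slope falls or rises by $w$. Place $m$ down-kinks of sizes $w_i$ at points $u_i\in(0,1)$, and $r$ up-kinks of sizes $w'_j$ at points $u'_j\in(0,1)$. Let $D$ be the unique continuous piecewise linear function with these kinks and $D(0)=D(1)=0$. Let $\alpha=D'(0+)$ and $\beta=-D'(1-)$. For complex $|k|,|l|<\frac12$, put
\[
h_{m,r}(k,l)=\frac1{m!\,r!}\int \mathbf 1\{D\ge0\}\,e^{k\alpha+l\beta}
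\prod_{i=1}^m w_ie^{-w_i}\,dw_i\,du_i\prod_{j=1}^r w'_j\,dw'_j\,du'_j ,
\]
with $h_{0,0}=1$. Replacing $(0,1)$ by an interval of length $T$ multiplies this integral by $T^{m+r}$, because rescaling the locations changes neither the end slopes nor the sign of $D$.

If $D\ge0$, then $\alpha,\beta\ge0$. Also $\alpha+\beta=\sum w_i-\sum w'_j$, so
\begin{equation}\label{eq:tilt}
e^{-\sum w_i}=e^{-\frac12(\sum w_i+\sum w'_j+\alpha+\beta)}.
\end{equation}
It follows that $h_{m,r}$ is analytic and $|h_{m,r}|\le4^{m+r}/(m!\,r!)$. For $z>4(|x|+|y|)$ we can therefore define
\begin{equation}\label{eq:G}
G(k,l)=-\log z+\sum_{m+r\ge1}(m+r-1)!\;h_{m,r}(k,l)\,\frac{x^my^r}{z^{m+r}} .
\end{equation}
Subscripts $k$ and $l$ will denote derivatives in the first and second arguments.

\begin{lemma}\label{lem:count}
For $m\ge1$ and $n\ge2$, the coefficient of $x^my^{n-2}$ in $G_{kl}(0,0)$ at $z=1$ is $W(m,n)\,a(m,n)$.
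\end{lemma}

\begin{proof}
Let $N=m+n$. Take $m$ vectors for $Q$ and $n$ vectors for $P$ in the positive quadrant. Require the two families to have the same sum, but do not require that sum to be $(1,1)$. Use Lebesgue measure on all the vectors except one of those of $P$, which is determined by the others. The choice of the omitted vector does not affect this measure. Define $D(u)=V_u(P)-V_u(Q)$ by \eqref{eq:V}, and let $I$ be the integral of $\mathbf 1\{D\ge0\}\,e^{-\sigma_1-\sigma_2}$, where $(\sigma_1,\sigma_2)$ is the common sum. We evaluate $I$ in two ways.

First, divide the two coordinates by $\sigma_1$ and $\sigma_2$. This gives independent uniform strata and preserves the condition $D\ge0$. Each coordinate contributes a factor
\[
\int_0^\infty\frac{\sigma^{m-1}}{(m-1)!}\,\frac{\sigma^{n-1}}{(n-1)!}\,e^{-\sigma}\,d\sigma=\binom{N-2}{m-1},
\]
so $I=\binom{N-2}{m-1}^2a(m,n)$.

Second, use the coordinates $(w,u)$ of \eqref{eq:V}, in which $dp\,dq=w\,dw\,du$. The vectors of $P$ are the up-kinks of $D$, and those of $Q$ are its down-kinks. The sizes of the down-kinks add to $\sigma_1+\sigma_2$. The function $D$ vanishes near $0$, and equality of the two sums says exactly that it also vanishes near $1$. So if $D\ge0$, then outside a null set its first and last kinks are up-kinks. There are $n(n-1)$ choices for their labels.

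Call these two vectors $v_1,v_2$, their locations $s<t$, and their sizes $\alpha,\beta$. Take $v_2$ to be the omitted vector. The remaining $N-2$ vectors determine $R=v_1+v_2$. We have $dv_1\,dR=dv_1\,dv_2=\alpha\beta\,d\alpha\,d\beta\,ds\,dt$, while $dR=(t-s)\,d\alpha\,d\beta$ for fixed $s,t$. Hence, for fixed $R$,
\[
dv_1=\frac{\alpha\beta}{t-s}\,ds\,dt .
\]
Conversely, any placement of the remaining kinks in $(s,t)$ that gives a nonnegative function vanishing at $s$ and $t$ determines $v_1$ and $v_2$ through its end slopes. With $T=t-s$, we obtain
\[
I=n(n-1)\,m!\,(n-2)!\;(h_{m,n-2})_{kl}(0,0)\int_0^1(1-T)\,T^{N-3}\,dT
=\frac{m!\,n!\;(h_{m,n-2})_{kl}(0,0)}{(N-1)(N-2)} .
\]
Comparing the two evaluations gives $(N-3)!\,(h_{m,n-2})_{kl}(0,0)=W(m,n)\,a(m,n)$.
\end{proof}

\subsection{One equation determines the generating function.}

For a function $F$ analytic near zero, let
\[
(\Pi F)(l)=\frac{F(l)-F(0)-lF'(0)}{l^2}.
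\]
On a function of $(k,l)$, the operator $\Pi$ acts in $l$.

\begin{lemma}\label{lem:equation}
With $M=-\partial G/\partial z$, we have
\begin{equation}\label{eq:E}
zM=1+(k-l)G_l+\frac{xM}{(1-l)^2}+y\,\Pi M
+y\big[M_l(k,0)\,G_l(0,l)+M(k,0)\,G_{kl}(0,l)\big].
\end{equation}
Moreover, $G$ is the only solution of the form $-\log z+\sum_{j\ge1}z^{-j}G^{(j)}$, where each $G^{(j)}$ is a homogeneous polynomial of degree $j$ in $x,y$ with coefficients analytic near $k=l=0$.
\end{lemma}

\begin{proof}
Appendix A derives \eqref{eq:E} by lengthening the interval. For uniqueness, take the terms of degree $j$ in $x,y$. They express $\big(j+(l-k)\partial_l\big)G^{(j)}$ in terms of $G^{(1)},\dots,G^{(j-1)}$. This operator multiplies $k^a(l-k)^b$ by $j+b>0$, so it is injective on power series. Induction on $j$ finishes the proof.
\end{proof}

\subsection{A change of variable solves the equation.}

Define
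\[
S(k)=zk+\frac yk-\frac{xk}{1-k}.
\]
We first construct a change of variable that puts $S$ in a standard form. On the Banach algebra of bounded analytic functions in $|k|<\frac12$, the operator $\Pi$ is bounded. Consider the equation
\begin{equation}\label{eq:g}
g(k)=z-\frac{x}{1-k}-y\,g(0)\,\Pi(1/g)(k).
\end{equation}
At $(x,y,z)=(0,0,1)$ it reads $g=1$. By the analytic implicit function theorem, for nearby $(x,y,z)$ it has a unique solution near $1$, and this solution is analytic in $(x,y,z)$. Uniqueness shows that $g$ is homogeneous of degree one in $(x,y,z)$. Put
\[
f(k)=k\,g(k),\qquad C=y\,g(0),\qquad c_0=y\,g'(0)/g(0).
\]
The definition of $\Pi$ gives $C/f(k)=y/k-c_0+k\,y\,g(0)\,\Pi(1/g)(k)$. Adding $k$ times \eqref{eq:g}, we get
\begin{equation}\label{eq:normal}
S(k)=f(k)+c_0+\frac{C}{f(k)} .
\end{equation}
We keep $(x,y,z)$ close enough to $(0,0,1)$ that $|f'-1|<\frac12$ on $|k|\le\frac25$. Then $f$ is injective on that disc, and the logarithm below is analytic.

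\begin{lemma}\label{lem:solution}
For $(x,y,z)$ near $(0,0,1)$ and $k,l$ near zero,
\[
G(k,l)=-\log\frac{f(k)-f(l)}{k-l}.
\]
\end{lemma}

\begin{proof}
Within this proof, let $G$ denote the right side. By homogeneity it has the form required in Lemma \ref{lem:equation}, so it suffices to verify \eqref{eq:E}. Writing a dot for $\partial/\partial z$, we have
\begin{equation}\label{eq:MG}
M(k,l)=\frac{\dot f(k)-\dot f(l)}{f(k)-f(l)},\qquad
\frac1{k-l}+G_l(k,l)=\frac{f'(l)}{f(k)-f(l)} .
\end{equation}
For distinct nonzero $k,l$ of modulus less than $\frac13$, consider
\[
J=\frac1{2\pi i}\oint_{|\zeta|=1/3}S'(\zeta)\,M(k,\zeta)\,\frac{f'(l)}{f(\zeta)-f(l)}\,d\zeta,
\qquad S'(\zeta)=z-\frac y{\zeta^2}-\frac x{(1-\zeta)^2}.
\]
The only poles inside the contour are at $l$ and $0$. The residue at $l$ is $S'(l)M(k,l)$. By \eqref{eq:MG}, the residue at $0$ is
\begin{multline*}
-y\,\frac{\partial}{\partial\zeta}\Big[M(k,\zeta)\Big(\frac1{\zeta-l}+G_l(\zeta,l)\Big)\Big]_{\zeta=0}\\
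=y\,\frac{M(k,0)+lM_l(k,0)}{l^2}-y\big[M_l(k,0)G_l(0,l)+M(k,0)G_{kl}(0,l)\big].
\end{multline*}
Adding the residues shows that \eqref{eq:E} is equivalent to $J=1+(k-l)G_l$.

We now evaluate $J$ by substituting $\omega=f(\zeta)$. Differentiating \eqref{eq:normal} in its argument and in $z$ gives
\[
S'(\zeta)\,d\zeta=\Big(1-\frac C{\omega^2}\Big)d\omega,\qquad
\Big(1-\frac C{\omega^2}\Big)\dot f(\zeta)=\zeta-\dot c_0-\frac{\dot C}{\omega}.
\]
Therefore
\[
J=\frac{f'(l)}{2\pi i}\oint
\frac{f^{-1}(\omega)-\big[\dot c_0+\dot C/\omega+\dot f(k)(1-C/\omega^2)\big]}{(\omega-f(k))(\omega-f(l))}\,d\omega .
\]
The bracket contributes a rational function that has all its poles inside the contour and is $O(\omega^{-2})$ at infinity. Its integral is zero. The term $f^{-1}(\omega)$ is analytic inside the contour, so
\[
J=f'(l)\,\frac{k-l}{f(k)-f(l)}=1+(k-l)G_l
\]
by \eqref{eq:MG}, as required.
\end{proof}

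\subsection{Two critical values give the coefficients.}

Set $z=1$ and write $g(k)=g(0)(1+\gamma_1k+\gamma_2k^2+\cdots)$. Lemma \ref{lem:solution} gives $G_{kl}(0,0)=\gamma_1^2-\gamma_2$, which is also the value of $g(0)\,\Pi(1/g)$ at zero. Thus \eqref{eq:g} at $k=0$ says that
\begin{equation}\label{eq:g0}
x+y\,G_{kl}(0,0)=1-g(0).
\end{equation}

To find $g(0)=C/y$, put $y=t^2$ and let $\kappa=\kappa(t)$ be the solution near zero of
\[
\kappa=t\Big(1-\frac{x}{(1-\kappa)^2}\Big)^{-1/2}.
\]
For small $t\ne0$, the numbers $\kappa(t)$ and $\kappa(-t)$ are distinct zeros of $S'$. By \eqref{eq:normal}, $f^2=C$ at both. Since $f$ is injective, its two values are $\pm\sqrt C$, and the two values of $S$ are $c_0\pm2\sqrt C$. With $s(t)=S(\kappa(t))$, we conclude that
\begin{equation}\label{eq:C}
16\,C=\big(s(t)-s(-t)\big)^2 .
\end{equation}

The function $s$ is analytic in $(x,t)$ near zero and equals $2t$ when $x=0$. Because $S'(\kappa)=0$, we have $\partial s/\partial x=-\kappa/(1-\kappa)$. Lagrange inversion and the binomial series give
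\begin{align*}
[x^{i-1}t^{2j+1}]\,\frac{\kappa}{1-\kappa}
&=\frac1{2j+1}\,[x^{i-1}k^{2j}]\,\frac1{(1-k)^2}\Big(1-\frac{x}{(1-k)^2}\Big)^{-j-1/2}\\
&=\frac{1}{2j+1}\,\frac{\Gamma(i+j-\frac12)}{\Gamma(j+\frac12)\,(i-1)!}\binom{2i+2j-1}{2j}
=i\,b(i,j).
\end{align*}
Integrating in $x$ and keeping the odd powers of $t$, we get
\begin{equation}\label{eq:gap}
s(t)-s(-t)=4t\Big(1-\tfrac12B(x,t^2)\Big).
\end{equation}

\subsection{Conclusion}

Equations \eqref{eq:C} and \eqref{eq:gap} give $g(0)=(1-B/2)^2$. By \eqref{eq:g0},
\[
x+y\,G_{kl}(0,0)=B-\tfrac14B^2 .
\]
Taking the coefficient of $x^my^{n-1}$ and applying Lemma \ref{lem:count} proves Theorem \ref{thm:exact}. Equation \eqref{eq:gap} also shows that $B$ is algebraic, since the critical points of $S$ are roots of a quartic. \qed

\section{Discussion}
\label{sec:discussion}

For a binary outcome, two relative risks are enough to protect a comparison of strata from the choice of effect measure. With more categories they are not enough. Under uniform sampling, we have found exactly how often they agree and how often all effect measures agree. The first probability tends to $1/2$, and the second decays like $n^{-1/2}$.

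\subsection{Proofs and Earlier Work}

The idea of relating comparability to an integrated random walk that stays positive appears in \cite{CFFG,JKM}. For the integrated simple random walk, with the walk and its integral both conditioned to return to zero, the order $n^{-1/2}$ was proved in \cite{ADL} and the constant was found in \cite{DK}. Those results suggest the exponent in Theorem \ref{thm:asymptotic}, but they concern a different model and we do not use them.

The logarithm in Lemma \ref{lem:solution} is the Grunsky kernel of univalent function theory \cite{Duren}. The form of \eqref{eq:normal} and of that lemma was suggested by the theory of the dispersionless Toda hierarchy \cite{TT}, although our verification needs only residues. Appendix B uses the familiar principle that a convolution of slowly decaying sequences is governed by one large term \cite{CNW}.

The ROC curve of a uniform stratum is a uniform random convex chain in a triangle, an object studied in \cite{BRSZ,MM}. Theorem \ref{thm:exact} therefore also gives the probability that one such chain encloses another. This view provides an independent check. Let $\rho$ be the ROC curve of $P$. If $Q$ has three categories, the two vertices of its curve are uniform points above the diagonal, conditioned on concavity, an event of probability $1/3$. This leads to
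\[
a(3,n)=3\,\E\Big[\Big(2\int_0^1(\rho(s)-s)\,ds\Big)^2\Big]-6\,\E\int_0^1(\rho(s)-s)^2\,ds .
\]
For $n=3$, direct integration gives $29/120$ and $7/90$ for the two expectations. The result is $31/120$, as in Table \ref{tab:values}.

\subsection{How to Apply}

When an outcome has three or more categories, we suggest reporting the risks of all categories and plotting the two ROC curves. If the curves do not cross, every effect measure supports the same comparison. If they cross, the comparison depends on the measure, and the choice of measure needs a reason. A longer fixed checklist cannot replace the plot, because no finite list of effect measures determines dominance for all numbers of categories \cite{Kuramochi}.

Like the $5/6$ in \cite{SB}, our probabilities describe how much of the parameter space is subject to disagreement. They do not estimate its frequency in published trials.

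\subsection{Future Research}

\begin{itemize}
\item Lemma \ref{lem:count} relies on uniform sampling. We do not know the probability of agreement, or its rate of decay, for other Dirichlet distributions.
\item With three or more strata, all effect measures give the same ranking when the ROC curves are nested. Our formula covers two strata only.
\item Signed measures for ordinal outcomes, such as the win ratio, use the order of the categories and fall outside our definition. Their agreement is a separate problem.
\end{itemize}

\section*{Appendix A}

In this appendix, we derive equation \eqref{eq:E}. Both sides are power series in $x$ and $y$, so we may take $x,y>0$. Put $\lambda=4(x+y)$ and
\[
H(k,l;T)=\sum_{m,r\ge0}h_{m,r}(k,l)\,(xT)^m(yT)^r .
\]

\subsection*{A process that represents $H$}

Let $Z$ be a compound Poisson process started at zero. For $w>0$, it jumps by $+w$ at rate $y\,we^{-w/2}\,dw$ and by $-w$ at rate $x\,we^{-w/2}\,dw$. The total rate is $\lambda$. Define
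\[
X(t)=\int_0^tZ(s)\,ds,\qquad \alpha_t=-\frac{X(t)}{t},\qquad \beta_t=-\alpha_t-Z(t).
\]
The function $D_t(s)=X(s)+s\alpha_t=s(\alpha_t-\alpha_s)$ vanishes at $s=0$ and $s=t$. Its kinks are the jumps of $Z$. If $t$ is not a jump time, its end slopes are $\alpha_t$ and $-\beta_t$.

Let $\Omega_t$ be the event that $\alpha_t=\max_{s\le t}\alpha_s$ and $\beta_t\ge0$. For fixed $t$, this is almost surely the event $D_t\ge0$. Put
\[
\varphi(\alpha,\beta)=e^{(k-1/2)\alpha+(l-1/2)\beta},\qquad
Y_t=\mathbf 1_{\Omega_t}\,\varphi(\alpha_t,\beta_t).
\]
Then $|Y_t|\le1$, and $Y_t=1$ before the first jump. Summing over the numbers of jumps and using \eqref{eq:tilt}, we get
\begin{equation}\label{eq:EY}
\E Y_t=e^{-\lambda t}H(k,l;t).
\end{equation}

Between jumps, $\alpha_t'=\beta_t/t$ and $\beta_t'=-\beta_t/t$, so $\beta_t$ keeps its sign. Hence the process can leave $\Omega$ only by an upward jump larger than $\beta$. It re-enters when the continuous function $\alpha$ returns to its previous maximum. Thus $Y$ changes in three ways: by drift, by jumps from $\Omega$, and by returns to $\Omega$. We compute the expected rate of each.

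All three contributions are integrable on bounded time intervals. There is at most one return for each jump. For the drift, $\beta_tY_t$ is bounded and vanishes before the first jump, so $\E|\beta_tY_t|=O(t)$.

\subsection*{Drift}

Between its discontinuities, $Y_t'=(k-l)\beta_tY_t/t$. By \eqref{eq:EY}, the expected rate is
\[
e^{-\lambda t}\,(k-l)\,H_l(k,l;t)/t .
\]

\subsection*{Jumps}

A jump of $Z$ by $v$ leaves $\alpha$ unchanged and replaces $\beta$ by $\beta-v$. From a state $(\alpha,\beta)$ in $\Omega$, the expected rate of change of $Y$ is therefore
\[
x\int_0^\infty we^{-w/2}\varphi(\alpha,\beta+w)\,dw
+y\int_0^\beta we^{-w/2}\varphi(\alpha,\beta-w)\,dw-\lambda\varphi(\alpha,\beta).
\]
The first integral is $\varphi(\alpha,\beta)/(1-l)^2$. The second is $e^{(k-1/2)\alpha-\beta/2}(e^{l\beta}-1-l\beta)/l^2$. Taking expectations gives the rate
\[
e^{-\lambda t}\Big(\frac{xH}{(1-l)^2}+y\,\Pi H-\lambda H\Big).
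\]

\subsection*{Returns}

Suppose the process leaves $\Omega$ at time $s$ from the state $(\alpha,\beta)$, by a jump of size $\beta+c$ with $c>0$. The process $\tilde Z(\tau)=Z(s+\tau)-Z(s)$ is an independent copy of $Z$. We mark its associated quantities with tildes. Since $Z(s)=c-\alpha$, we have
\[
(s+\tau)(\alpha-\alpha_{s+\tau})=\tau\,(c-\tilde\alpha_\tau).
\]
The return therefore occurs at the first $\tau$ with $\tilde\alpha_\tau=c$, if there is one. At that time the state is $(\alpha,\tilde\beta_\tau)$, so $Y$ jumps from $0$ to $\varphi(\alpha,\tilde\beta_\tau)$. For almost every $c$, this time is not a jump time and $\tilde\beta_\tau>0$.

The running maximum of $\tilde\alpha$ is absolutely continuous, with derivative $\mathbf 1_{\tilde\Omega_\tau}\tilde\beta_\tau/\tau$. We may thus replace integration over $c$ by integration over the return time, with $c=\tilde\alpha_\tau$ and $dc=\mathbf 1_{\tilde\Omega_\tau}\tilde\beta_\tau\,d\tau/\tau$. By the compensation formula for Poisson jumps, the expected total change from returns up to time $T$ is
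\[
\iint_{s+\tau\le T}\E\Big[\mathbf 1_{\Omega_s}\mathbf 1_{\tilde\Omega_\tau}\;
y(\beta_s+\tilde\alpha_\tau)\,e^{-(\beta_s+\tilde\alpha_\tau)/2}\,
\varphi(\alpha_s,\tilde\beta_\tau)\,\frac{\tilde\beta_\tau}{\tau}\Big]\,ds\,d\tau .
\]
By independence and \eqref{eq:EY}, the integrand equals
\[
y\,e^{-\lambda(s+\tau)}\,\frac{H_l(k,0;s)\,H_l(0,l;\tau)+H(k,0;s)\,H_{kl}(0,l;\tau)}{\tau}.
\]

\subsection*{The equation}

The three contributions, accumulated over $[0,T]$, add to $\E Y_T-1$. Differentiate in $T$ and use \eqref{eq:EY}. The terms $-\lambda H$ cancel, leaving
\begin{multline*}
\frac{\partial H}{\partial T}=(k-l)\frac{H_l}{T}+\frac{xH}{(1-l)^2}+y\,\Pi H\\
+y\int_0^T\frac{H_l(k,0;T-\tau)\,H_l(0,l;\tau)+H(k,0;T-\tau)\,H_{kl}(0,l;\tau)}{\tau}\,d\tau .
\end{multline*}
Take Laplace transforms in $T$ at $z>\lambda$. By \eqref{eq:G}, the transforms of $H$, $H_l/T$, and $H_{kl}/T$ are $M$, $G_l$, and $G_{kl}$. The transform of $\partial H/\partial T$ is $zM-1$. This gives \eqref{eq:E}. \qed

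\section*{Appendix B}

In this appendix, we prove Theorem \ref{thm:asymptotic}. Let $N=m+n$. Throughout the proof we write $\theta=n/N$ and $\eta=m/N$. These stay in a compact subset of $(0,1)$, and all estimates are uniform there. Since the claimed limit is continuous in $\theta$, this change of notation is harmless.

\subsection*{The convolution}

Put $e(i,j)=b(i,j)\,\eta^{3i}\theta^{3j}$ and $L=i+j$. Rearranging factorials gives
\[
e(i,j)=\Big[\binom Lj\eta^i\theta^j\Big]\,
\Big[\binom{2L}{2j+1}\eta^{2i-1}\theta^{2j+1}\Big]\,
\frac\eta\theta\cdot\frac{\Gamma(L-\frac12)}{2L\cdot L!}\cdot\frac{j!}{\Gamma(j+\frac12)} .
\]
Each bracket is a binomial probability and is $O(L^{-1/2})$. The first sums to at most $1$ over $i+j=L$. The product of the remaining factors is $O(L^{-2})$. Hence
\begin{equation}\label{eq:bounds}
e(i,j)=O(L^{-3}),\qquad \sum_{i+j=L}e(i,j)=O(L^{-5/2}).
\end{equation}
In particular, the series $B(\eta^3,\theta^3)=\sum e(i,j)$ converges. For fixed $i$ and $j$, Stirling's formula gives
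\begin{equation}\label{eq:local}
e(m-i,n-1-j)\sim\frac1{\sqrt{2\pi N\theta\eta}}\cdot\frac1{\sqrt{4\pi N\theta\eta}}\cdot\frac\eta\theta\cdot\frac{\sqrt{\theta N}}{2N^{5/2}}
=\frac1{4\sqrt2\,\pi\,\theta^{3/2}N^3}=:\delta_N .
\end{equation}

Now consider $\sum_{i,j}e(i,j)\,e(m-i,n-1-j)$ over the range in \eqref{eq:main}, and fix an integer $R$. By symmetry and \eqref{eq:local}, the terms in which one factor has index sum at most $R$ contribute
\[
2\delta_N\Big(\sum_{i+j\le R}e(i,j)+o(1)\Big).
\]
In every other term, one index sum is at least $(N-1)/2$ and the other exceeds $R$. By \eqref{eq:bounds}, these terms contribute $O(N^{-3}R^{-3/2})$. Letting $N$ and then $R$ tend to infinity in Theorem \ref{thm:exact}, we get
\[
W(m,n)\,a(m,n)\,\eta^{3m}\theta^{3n-3}=\delta_N\Big(1-\tfrac12B(\eta^3,\theta^3)+o(1)\Big).
\]
Stirling's formula also gives
\[
W(m,n)\,\eta^{3m}\theta^{3n-3}
=\Big[\binom Nm\eta^m\theta^n\Big]\Big[\binom{N-2}{m-1}\eta^{m-1}\theta^{n-1}\Big]^2\frac{\eta^2}{\theta N}
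\sim\frac{\eta^2}{\theta N\,(2\pi N\theta\eta)^{3/2}} .
\]
Since $1/m+1/n=1/(N\theta\eta)$, division yields
\begin{equation}\label{eq:almost}
\frac{a(m,n)}{\sqrt{1/m+1/n}}=\frac{\sqrt\pi}{2}\,\theta^{3/2}\Big(1-\tfrac12B(\eta^3,\theta^3)\Big)+o(1).
\end{equation}

\subsection*{The constant}

Take $z=1$, $x=\mu\eta^3$, and $y=\mu\theta^3$, with $0<\mu\le1$. The critical points of $S$ solve $\psi(k)=1/\mu$, where
\[
\psi(k)=\frac{\theta^3}{k^2}+\frac{\eta^3}{(1-k)^2}.
\]
On $(-\infty,0)$ we have $\psi'>0$, and $\psi$ rises from $0$ to $\infty$. On $(0,\theta)$ we have $\psi'<0$, and $\psi$ falls from $\infty$ to $\psi(\theta)=1$. So there are unique roots $\kappa_-<0$ and $\kappa_+\in(0,\theta]$. They are analytic for $0<\mu<1$ and continuous at $\mu=1$. For small $\mu$, equation \eqref{eq:gap} reads
\[
S(\kappa_+)-S(\kappa_-)=4\sqrt y\,\Big(1-\tfrac12B(x,y)\Big).
\]
By \eqref{eq:bounds}, the right side is also analytic for $0<\mu<1$ and continuous at $\mu=1$. The identity therefore holds at $\mu=1$.

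At $\mu=1$, the equation for the critical points factors:
\[
k^2(1-k)^2-\theta^3(1-k)^2-\eta^3k^2=(k-\theta)^2(k^2-2\eta k-\theta).
\]
Thus $\kappa_+=\theta$ and $\kappa_-=\eta-r$, where $r=\sqrt{1-\theta\eta}$. Using $1/\kappa_-=-(\eta+r)/\theta$ and $1/(1-\kappa_-)=(r-\theta)/\eta$, we find
\[
S(\kappa_+)=\eta^3+2\theta-\eta,\qquad
S(\kappa_-)=\eta^3+\eta-\theta\eta(\theta-\eta)-2r^3 .
\]
Hence
\[
4\,\theta^{3/2}\Big(1-\tfrac12B(\eta^3,\theta^3)\Big)=2(1-\theta\eta)^{3/2}+(\theta-\eta)(2+\theta\eta).
\]
Substituting into \eqref{eq:almost} proves the first claim of Theorem \ref{thm:asymptotic}. At $\theta=\frac12$ the right side is $3\sqrt3/4$, so
\[
\sqrt n\,A_n=2\sqrt n\,a(n,n)\longrightarrow 2\sqrt2\cdot\frac{\sqrt\pi}{8}\cdot\frac{3\sqrt3}{4}=\frac{3\sqrt{6\pi}}{16}.
\]
This completes the proof. \qed

\end{document}
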